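# How many links can share one index? Minimax rates for the single-index model with multiple-links in observational studies

Claude

*Autonomous unpublished manuscript*

**Abstract.** A single-index model with multiple-links gives each of $K$ treatments its own function of a common index. We determine how large $K$ can be if the index is to be estimated at the root-$n$ rate without randomization. The model is correctly specified, the dimension is fixed, and the noise has bounded variance. The links have $s\ge2$ bounded derivatives and are not flat on average. Each group has $m=n/K\ge s+3$ patients and its own unknown covariate density, which is bounded above and below on a ball and has $r\ge0$ bounded derivatives. Uniform root-$n$ estimation is then possible if and only if $K=O(n^{1-1/(2r+2s)})$. For fixed $m$ we find the minimax risk up to constants. It is $\{n(\log n)^{2s-2}\}^{-1/3}$ when $r=0$, and $n^{-\gamma/(2\gamma+1)}$ with $\gamma=\min(2r+1,r+s)$ when $r\ge1$. Under randomization it is $n^{-1/2}$ for the same fixed $m$.

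**Keywords:** Single-index models; Many treatments; Incidental parameters; Minimax lower bound

## 1. Introduction

A composite treatment effect modifier reduces the baseline covariates to one score whose relation to the outcome differs among treatments. The single-index model with multiple-links (SIMML) of Park et al. (2020) uses a linear score $\alpha^\top X$ and a nonparametric link for each of $K$ treatments. Building on Wang and Yang (2009), they prove root-$n$ asymptotic normality of a profile spline estimator of $\alpha$. Their theory allows misspecification, and assumes randomization, fixed $K$ and four derivatives. They motivate the model by its parsimony and remark that it extends to observational studies. Parsimony matters most when $K$ is large, as when the treatments are drug combinations or providers recorded in routine care. We ask how far the root-$n$ rate extends in these two directions at once.

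With many treatments, the links are incidental parameters (Neyman and Scott, 1948). Lian et al. (2017) allow many units in a single-index model, with a bounded number of distinct links and a growing sample per unit. Cai et al. (2026) study shared subspaces in multitask learning, and Kramer et al. (2026) study mean outcomes under many treatments. Robins and Ritov (1997) show that knowledge of the assignment mechanism can determine whether root-$n$ estimation is possible.

The closest methods come from single-sample problems with a rough design density. Aronow and Lopatto (2026) and Dobriban et al. (2026) estimate a variance by correcting close-pair differences at a second scale. Aronow and Lopatto also prove a lower bound, which matches within a factor $e^{C\sqrt{\log n}}$. Hou and Li (2026) treat conditional treatment effects, with an arbitrarily small gap in the exponent, and leave intermediate design smoothness open for that problem.

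Here we study the correctly specified SIMML with equal group sizes $m\ge s+3$, under the assumptions of Section 4. We find the exact limit on $K$ for root-$n$ estimation. For fixed $m$, we find the minimax risk with no logarithmic gap, at every integer smoothness $r$ of the design. Under overlap alone, each further derivative of the links improves a cube-root rate by exactly a factor $(\log n)^{2/3}$. In contrast, each of the first $s-1$ derivatives of the design counts twice in the effective smoothness $\gamma$. To our knowledge these rates are new. The sharp logarithm comes from averaging over many scales, which reduces the bias by cancellation, and from a lower bound that interpolates through only the $s$ nearest neighbors of each patient.

## 2. A single-index model with many links

We observe independent pairs $(X_{ti},Y_{ti})$, for $t\le K$ and $i\le m$, identically distributed within each group. Put $n=Km$. The covariates lie in the unit ball $\mathbb B\subset\mathbb R^p$, $p\ge2$, and

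$$
\mathbb E(Y_{ti}\mid X_{ti}=x)=g_t(\alpha^\top x),\qquad \|\alpha\|=1\qquad(t=1,\dots,K).\tag{1}
$$

In group $t$ the covariates have an unknown density $f_t$ with respect to the uniform distribution on $\mathbb B$. In the pooled population, treatment $t$ therefore has propensity score $f_t/\sum_{t'}f_{t'}$. Randomization means $f_1=\dots=f_K$.

The integers $s\ge2$ and $r\ge0$ denote the smoothness of the links and of the densities. We write $\|\cdot\|_{C^k}$ for the largest supremum norm among the derivatives of order at most $k$. When $k=0$, only measurability is required. Since the sign of $\alpha$ is not identified, the loss is

$$
\Delta(\alpha,\beta)=\{1-(\alpha^\top\beta)^2\}^{1/2}.
$$

This is a metric on directions, equivalent to $\min_\pm\|\alpha\pm\beta\|$.

## 3. Estimation

Two patients in one group with the same index have the same mean outcome, so differences between near ties remove the link. Kyriazidou (1997) uses near ties similarly in panel data. Because the links may slope in opposite directions, we multiply each difference by an independent measurement of the local slope.

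Fix a small $b\in(0,1/8]$ and a fine finite net $\mathcal X$ of $\{\|x\|\le1/2\}$. Let $\psi\ge0$ be a smooth radial function supported in $\{\|x\|\le b^2\}$, with mean one under the uniform distribution on $\mathbb B$. Complete each candidate direction $\beta$ to an orthonormal basis. A *probe* $\pi=(x^\circ,e,e')$ consists of $x^\circ\in\mathcal X$ and two basis vectors, possibly equal, with $e\ne\beta$. Put

$$
\psi_0(x)=\psi(x-x^\circ-be),\qquad\psi_1(x)=\psi(x-x^\circ),\qquad\psi_2(x)=\psi(x-x^\circ-be').
$$

Let $\omega$ be a weight function on $\mathbb R^q$, where $1\le q\le s$. Take distinct patients $0,\dots,q+2$ from one group. Let $z_j=\beta^\top(X_j-X_0)$ for $1\le j\le q$, and let $\lambda_j(z)=\prod_{i\ne j}z_i/(z_i-z_j)$ be the Lagrange weights for interpolation at zero. Define

$$
V=\omega(z)\,\psi_0(X_0)\prod_{j=1}^q\psi_1(X_j)\,\Big\{Y_0-\sum_{j=1}^q\lambda_j(z)Y_j\Big\},
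$$

$$
Z=\psi_2(X_{q+1})\,\psi_1(X_{q+2})\,(Y_{q+1}-Y_{q+2}).
$$

Let $U(\beta,\pi)$ be the average of $VZ$ over all groups and all ordered tuples. The criterion is $Q(\beta)=\max_\pi|U(\beta,\pi)|$.

We minimize $Q$ by successive refinement. For a small constant $\epsilon$, let $\mathcal N_k$ be a maximal $\epsilon2^{-k}$-separated set of directions. Start from any $\beta_0$, and let $\beta_{k+1}$ minimize $Q$ among the points of $\mathcal N_k$ within $2^{1-k}$ of $\beta_k$. The estimator is $\hat\alpha=\beta_{\lceil\log_2n\rceil}$.

Three weights are used. Let $\kappa$ be a bounded kernel on $[-1,1]$ with integral one, and put $\kappa_h=h^{-1}\kappa(\cdot/h)$. If $r=0$, take $\kappa\ge0$. If $r\ge1$, let its moments of orders $1,\dots,r+s$ vanish. The first two weights, with $q=1$ and $q=s$, are

$$
\omega_1(z)=\kappa_h(z_1),\qquad
\omega_2(z)=\kappa_h(z_1)\prod_{j=2}^s\frac{1\{4^jh\le z_j\le2\cdot4^jh\}}{4^jh}.
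$$

The third has $q=s$ and spreads over many scales with $|z_1\cdots z_s|\asymp2^{-D}$, where $D$ is a large integer. Let $\varphi$ be a smooth even probability density supported in $\{1/2<|z|<1\}$, and put $\varphi_d=2^d\varphi(2^d\cdot)$. Let

$$
J=\lfloor D/(2s^3)\rfloor,\qquad N=J^{s-1},\qquad I_j=\lceil D/s\rceil+2(s-j)J+\{0,\dots,J-1\}.
$$

Then

$$
\omega_3(z)=\frac1N\sum_{d_1\in I_1,\dots,d_{s-1}\in I_{s-1}}\ \prod_{j=1}^s\varphi_{d_j}(z_j),\qquad d_s=D-\sum_{j<s}d_j.\tag{2}
$$

In every term, $d_j-d_{j+1}\ge J$ and $d_s\ge D/(2s)-s$.

## 4. Asymptotic theory

Fix $L\ge10$ and $\Lambda>1$.

**Assumption 1.** The links satisfy $\|g_t\|_{C^s[-1,1]}\le L$ and $K^{-1}\sum_t\int_{-1/2}^{1/2}g_t'(u)^2\,du\ge1/L$.

**Assumption 2.** The densities satisfy $f_t\ge1/\Lambda$ and $\|f_t\|_{C^r(\mathbb B)}\le\Lambda$.

**Assumption 3.** The noise satisfies $\operatorname{Var}(Y_{ti}\mid X_{ti})\le L$.

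Let $\mathcal R=\inf_{\hat\alpha}\sup\mathbb E\Delta(\hat\alpha,\alpha)$. The infimum is over all estimators, and the supremum is over all models (1) satisfying Assumptions 1–3. Constants $c,C>0$ depend only on $p,r,s,L,\Lambda$, and also on $m$ in statements that fix $m$.

**Theorem 1** (*Number of links*). *For all $K\ge1$ and $m\ge s+3$,*

$$
c\big\{n^{-1/2}+(nm)^{-(r+s)/(2r+2s+1)}\big\}\le\mathcal R\le C\big\{n^{-1/2}+m^{-(r+s)}\big\}.\tag{3}
$$

*Consequently, $\mathcal R=O(n^{-1/2})$ if and only if $K=O(n^{1-1/(2r+2s)})$. If $r\ge s-1$, the left side of (3) is the exact order of $\mathcal R$.*

**Theorem 2** (*Groups of fixed size*). *Fix $m\ge s+3$ and put $\gamma=\min(2r+1,r+s)$. As $K\to\infty$,*

$$
\mathcal R\asymp
\begin{cases}
\{n(\log n)^{2s-2}\}^{-1/3},&r=0,\\
n^{-\gamma/(2\gamma+1)},&r\ge1.
\end{cases}
$$

The following comparison shows that these slower rates are due to the differences among the $f_t$.

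**Proposition 1** (*Randomization*). *Fix $m\ge s+3$. If the supremum is restricted to $f_1=\dots=f_K$, with the common density unknown, the minimax risk has order $n^{-1/2}$ as $K\to\infty$.*

All proofs are in the Appendix.

## 5. Illustration

Table 1 takes $s=4$, as in Park et al. (2020). In its last row the pooled density also has the four derivatives that they assume. The lower bounds apply to every estimator, including the profile estimator with any choice of knots. They hold for every fixed $\Lambda>1$, so they persist when all propensity scores are within one percent of $1/K$.

**Table 1.** Consequences of Theorems 1 and 2 for $s=4$ and $m\ge7$.

| $r$ | Largest order of $K$ allowing root-$n$ | Minimax rate for fixed $m$ |
|---|---|---|
| 0 | $n^{7/8}$ | $n^{-1/3}(\log n)^{-2}$ |
| 1 | $n^{9/10}$ | $n^{-3/7}$ |
| 2 | $n^{11/12}$ | $n^{-5/11}$ |
| 3 | $n^{13/14}$ | $n^{-7/15}$ |
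| 4 | $n^{15/16}$ | $n^{-8/17}$ |

## 6. Discussion

A correct outcome model and strong overlap do not suffice to carry the root-$n$ theory of the SIMML to arbitrarily many observational treatments. Across treatments, the shape of a link can be correlated with the selection of patients, and this correlation can imitate a rotation of the index.

The upper bounds require correct specification and tuning to the class constants, and they give no limit distribution. The lower bounds use binary outcomes with variance bounded away from zero. They extend to larger classes that permit misspecification, but we do not claim the same rates when the noise is known to be Gaussian. For $r<s-1$, the exact rate is not determined here when $m\to\infty$ and $K$ exceeds the root-$n$ threshold.

## Appendix A. Auxiliary results

### A.1. Risk of the estimator

Call $\omega$ *admissible* if the following hold, where $\ell_0$ is a small constant:

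- $\int\omega=1$ and $\int|\omega|\le\int|\kappa|$;
- $\omega\ge0$ when $r=0$;
- $2|z_j|\le|z_{j+1}|$ for $j<q$, and $|z_q|\le\ell_0$, on the support of $\omega$.

The last condition gives $|\lambda_j|\le2^{q-1}$. The three weights of Section 3 are admissible for small $h$ and large $D$. Define

$$
B(g,a_0,a_1)=\iint\omega(z)\Big\{g(u)-\sum_j\lambda_j(z)g(u+z_j)\Big\}a_0(u)\prod_ja_1(u+z_j)\,dz\,du.
$$

Let $\bar B$ be the supremum of $|B|$ over functions on $\mathbb R$ supported in $[-1,1]$ with $\|g\|_{C^s},\|a_0\|_{C^r},\|a_1\|_{C^r}\le1$. Let $\sigma^2=\sup_{\beta,\pi}\operatorname{Var}U(\beta,\pi)$.

**Lemma 1.** *One can choose $b,\mathcal X,\ell_0,\epsilon$, depending only on $p,r,s,L,\Lambda$, so that every admissible weight gives $\mathbb E\Delta(\hat\alpha,\alpha)\le C\rho$, where $\rho=\bar B+\sigma+1/n$.*

**Proof.** *Step 1: the mean of the criterion.* Fix $\beta$ and a probe. Put $\alpha_\perp=\alpha-(\alpha^\top\beta)\beta$, so that $\|\alpha_\perp\|=\Delta=\Delta(\alpha,\beta)$. Let

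$$
\tau_t=g_t'(\alpha^\top x^\circ),\qquad\tilde g_t(u)=g_t\{(\alpha^\top\beta)u+\alpha_\perp^\top x^\circ\}.
$$

Until $b$ is chosen, constants do not depend on it unless indicated. For $\|x-x^\circ\|\le2b$, the mean value theorem gives

$$
g_t(\alpha^\top x)=\tilde g_t(\beta^\top x)+\tau_t\alpha_\perp^\top(x-x^\circ)+O(b^2\Delta).\tag{A.1}
$$

For $j=0,1$, weight the uniform distribution by $\psi_jf_t$, and let $a_{jt}$ be the Lebesgue density of its projection on $\beta$. Then $\|a_{jt}\|_{C^r}\le C_b$. Since $e\perp\beta$, the functions $\psi_0$ and $\psi_1$ have the same projection $\bar\psi$, and $\bar\psi/\Lambda\le a_{jt}\le\Lambda\bar\psi$. Put $A_b=\int\bar\psi^{q+1}$ and

$$
W_t=\iint\omega(z)a_{0t}(u)\prod_ja_{1t}(u+z_j)\,dz\,du.
$$

By Hölder's inequality this integral is at most $CA_b$, even with $|\omega|$ in place of $\omega$. Also $W_t\ge\Lambda^{-q-1}A_b-C_b\ell_0$. For $r\ge1$ this follows because $a_{1t}$ is Lipschitz. For $r=0$, use $\omega\ge0$ to replace each $a_{jt}$ by the Lipschitz function $\bar\psi/\Lambda$. Hence $W_t\ge cA_b$ when $\ell_0$ is small in terms of $b$.

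Let $B_t=B(\tilde g_t,a_{0t},a_{1t})$. Multiplying $\tilde g_t$ by a smooth cutoff equal to one on the support of $\bar\psi$ shows that $|B_t|\le C_b\bar B$. By (A.1) and Taylor's formula, the expectations in group $t$ are

$$
\mathbb E_tV=B_t+W_tb\tau_t\alpha^\top e+O(A_bb^2\Delta),\qquad
\mathbb E_tZ=W_t'b\tau_t\alpha^\top e'+O(b^2),
$$

where $\Lambda^{-2}\le W_t'\le\Lambda^2$. Since $V$ and $Z$ are independent and $|\alpha^\top e|\le\Delta$, we have $|\mathbb EU-\mu|\le C_b\bar B$, where

$$
\mu=\frac1K\sum_t(\mathbb E_tV-B_t)\,\mathbb E_tZ
=b^2(\alpha^\top e)(\alpha^\top e')\frac1K\sum_tW_tW_t'\tau_t^2+O(A_bb^3\Delta).
$$

Take $\mathcal X$ with mesh $(4L^3)^{-1}$. By Assumption 1, some $x^\circ$ has $K^{-1}\sum_t\tau_t^2\ge1/(2L)$. Some $e$ and $e'$ have $|\alpha^\top e|\ge\Delta/\sqrt p$ and $|\alpha^\top e'|\ge1/\sqrt p$. Now fix $b$ small, and then $\ell_0$. The nonrandom function $\bar Q(\beta)=\max_\pi|\mu|$ satisfies

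$$
c_1\Delta(\alpha,\beta)\le\bar Q(\beta)\le C_1\Delta(\alpha,\beta),\qquad\mathbb E\{Q(\beta)-\bar Q(\beta)\}^2\le C\rho^2.\tag{A.2}
$$

*Step 2: refinement.* Take $\epsilon=c_1/(4C_1)$. Call level $k$ good if $|Q-\bar Q|\le c_12^{-k}/8$ at every point of $\mathcal N_k$ within $3\cdot2^{-k}$ of $\alpha$. These points are nonrandom and number at most $C$. By Chebyshev's inequality, level $k$ is bad with probability at most $C4^k\rho^2$.

Suppose that $\Delta(\beta_k,\alpha)\le2^{-k}$, as holds for $k=0$. The remaining steps have total length at most $4\cdot2^{-k}$, so $\Delta(\hat\alpha,\alpha)\le5\cdot2^{-k}$. If level $k$ is also good, comparison with the net point nearest to $\alpha$ gives

$$
c_1\Delta(\beta_{k+1},\alpha)\le C_1\epsilon2^{-k}+c_12^{-k}/4=c_12^{-k-1}.
$$

Splitting according to the first bad level yields

$$
\mathbb E\Delta(\hat\alpha,\alpha)\le5\rho+C\sum_{k\ge0:\,2^{-k}>\rho}2^k\rho^2\le C\rho.\qquad\square
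$$

### A.2. Bias and variance of the three weights

**Lemma 2.** *Whenever the weight is admissible:*

*(a) for $\omega_1$, $\bar B\le Ch^\gamma$ and $\sigma^2\le Cn^{-1}\{1+(mh)^{-1}\}$;*

*(b) for $\omega_2$, $\bar B\le Ch^{r+s}$ and $\sigma^2\le Cn^{-1}\{1+(mh)^{-s}\}$;*

*(c) for $\omega_3$, $\bar B\le C2^{-D}/N$ and $\sigma^2\le C2^D/(KN)$.*

**Proof.** *Variances.* Given the covariates, the second moment of $VZ$ is at most $C\omega(z)^2$. Each $\beta^\top X$ has a bounded density. The terms of (2) have disjoint supports, so in (c) we get $K\sigma^2\le C\int\omega_3^2\le C2^D/N$.

In (a) and (b), $|\omega|\le Ch^{-q}$ and the support lies in $[-Ch,Ch]^q$. Within a group, a fraction at most $Cm^{-j}$ of the pairs of tuples share $j\ge1$ patients. Put $j'=\min(j,q+1)$. The first tuple has $\omega\ne0$ with probability at most $Ch^q$. Given the first, the second does so with probability at most $Ch^{q+1-j'}$. Their covariance is therefore at most $Ch^{1-j'}$. Summing over $j$ and averaging the independent groups gives the stated bounds.

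*Bias in (a).* Here $B=\int\kappa_h\Psi$, where

$$
\Psi(z)=\int\{g(u)-g(u+z)\}a_0(u)a_1(u+z)\,du.
$$

If $r\ge s$, then $\Psi$ is a difference of convolutions of a $C^s$ function with a $C^r$ function. As in Giné and Nickl (2008), the orders of smoothness add. Since $\Psi(0)=0$, Taylor's formula gives $|B|\le Ch^{r+s}$.

If $r\le s-1$, write $\Psi(z)=-z\int_0^1\mathcal I_\theta(a_0,g',a_1)(z)\,d\theta$, where

$$
\mathcal I_\theta(\phi_0,\phi_1,\phi_2)(z)=\int\phi_0(u)\phi_1(u+\theta z)\phi_2(u+z)\,du.
$$

For smooth arguments, integration by parts gives

$$
\partial_z^2\mathcal I_\theta(\phi_0,\phi_1,\phi_2)=-\theta^2\mathcal I_\theta(\phi_0',\phi_1',\phi_2)-(1-\theta)^2\mathcal I_\theta(\phi_0,\phi_1',\phi_2')-\mathcal I_\theta(\phi_0',\phi_1,\phi_2').
$$

Applying this identity $r$ times uses at most $r$ derivatives of each argument. By mollification, $\mathcal I_\theta(a_0,g',a_1)$ has a derivative of order $2r$ bounded by $C$. Taylor's formula gives $|B|\le Ch^{2r+1}$.

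*Bias in (b).* In terms of divided differences, the interpolation error is

$$
g(u)-\sum_j\lambda_jg(u+z_j)=(-1)^sz_1\cdots z_s\,g[u,u+z_1,\dots,u+z_s].\tag{A.3}
$$

By the Hermite–Genocchi formula, the divided difference is $\int g^{(s)}(u+\theta^\top z)\,d\theta$ over the simplex $\{\theta_j\ge0,\ \sum_j\theta_j\le1\}$. After a shift of $u$, its integral against the $a$'s becomes

$$
\iint g^{(s)}(u)\,a_0(u-\theta^\top z)\prod_ja_1(u+z_j-\theta^\top z)\,du\,d\theta.
$$

This has bounded $C^r$ norm in $z_1$, so its integral against $z_1\kappa_h(z_1)$ is $O(h^{r+1})$. The remaining factors in (A.3) contribute $O(h^{s-1})$.

*Bias in (c).* Define

$$
\Gamma(u,z)=g[u,\dots,u,u+z]=\int_0^1\frac{(1-\theta)^{s-1}}{(s-1)!}g^{(s)}(u+\theta z)\,d\theta.
$$

This is a Taylor remainder divided by $z^s$, so $|\Gamma|\le C$ and $|\partial_z\Gamma|\le C/|z|$. The divided difference in (A.3) is $1/z_s$ times a difference of two divided differences of order $s-1$, each Lipschitz in its arguments. Replacing it by $\Gamma(u,z_s)$ therefore changes it by at most $C|z_{s-1}/z_s|\le C2^{-J}\le C/N$.

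Let $\eta(z)=z\varphi(z)$ and $\eta_d=2^d\eta(2^d\cdot)$. Note that $\int\eta=0$. Put

$$
T_d(u)=\int\eta_d(z)a_1(u+z)\,dz,\qquad\Xi_d(u)=\int\eta_d(z)\Gamma(u,z)a_1(u+z)\,dz.
$$

Let $E_k$ be the sum of $\prod_{j<s}T_{d_j}$ over $d_j\in I_j$ with $\sum_{j<s}d_j=k$. Since $z\varphi_d(z)=2^{-d}\eta_d(z)$,

$$
|B|\le\frac{2^{-D}}N\Big\{C+\sum_k\int|E_k\,\Xi_{D-k}|\Big\}.
$$

By the Cauchy–Schwarz inequality, it suffices to show that $\sum_k\|E_k\|_2^2\le C$ and $\sum_d\|\Xi_d\|_2^2\le C$.

For the first sum we use Mikhlin's theorem (Grafakos, 2014, Theorem 6.2.7). It states that a Fourier multiplier on $\mathbb R$ whose symbol satisfies $|\mathsf M(\xi)|+|\xi\mathsf M'(\xi)|\le C$ has norm at most $C_\nu C$ on $L^\nu$, for $1<\nu<\infty$. Because $\hat\eta$ is a Schwartz function vanishing at zero, the symbols $\sum_{d\in I_j}e^{id\theta}\hat\eta(-2^{-d}\xi)$ satisfy this condition uniformly in $\theta$ and $D$. Parseval's identity in $\theta$ and Hölder's inequality give

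$$
\sum_k\|E_k\|_2^2=\frac1{2\pi}\int_0^{2\pi}\Big\|\prod_{j<s}\sum_{d\in I_j}e^{id\theta}T_d\Big\|_2^2\,d\theta\le C\|a_1\|_{2s-2}^{2s-2}\le C.
$$

For the second sum, put

$$
\bar a(u)=2^d\int_0^{2^{-d}}a_1(u+y)\,dy,\qquad R_z(u)=\int_0^z\{a_1(u+y)-\bar a(u)\}\,dy.
$$

Integration by parts gives

$$
\Xi_d=\bar a\int\eta_d\Gamma\,dz-\int\partial_z(\eta_d\Gamma)\,R_z\,dz.
$$

Let $k_d(\xi)=\min(2^{-d}|\xi|,2^d/|\xi|)$. The first integral is a Fourier multiplier applied to $g^{(s)}$, with symbol bounded by $C\int_0^1|\hat\eta(\theta2^{-d}\xi)|\,d\theta\le Ck_d(\xi)$. For $|z|\le2^{-d}$, the function $R_z$ is a multiplier applied to $a_1$, with symbol

$$
\int_0^ze^{iy\xi}\,dy-z2^d\int_0^{2^{-d}}e^{iy\xi}\,dy=O\{2^{-d}k_d(\xi)\}.
$$

Also $|\bar a|\le1$ and $|\partial_z(\eta_d\Gamma)|\le C4^d\,1\{|z|\le2^{-d}\}$. Minkowski's inequality and Plancherel's theorem now give

$$
\|\Xi_d\|_2^2\le C\int k_d^2\big(|\widehat{g^{(s)}}|^2+|\hat a_1|^2\big).
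$$

Since $\sum_dk_d^2\le C$, the second sum is bounded. $\square$

### A.3. Interpolation at a controlled cost

Fix $m\ge s+3$, and let $u_i$ be the last coordinate of $x_i\in\mathbb B$. The *cost* of a function of $(u,x_1,\dots,x_m)$ is the infimum of $\sum_k|c_k|$ over its countable representations

$$
\sum_kc_kH_k(u)\prod_{i=1}^m\phi_{ki}(x_i),\qquad\|H_k\|_{C^s[-1,1]}\le1,\quad\|\phi_{ki}\|_{C^r(\mathbb B)}\le1,
$$

with real factors. The idea of trading such a cost against an interpolation defect is from Aronow and Lopatto (2026).

Throughout, $w$ is a smooth function supported in $(-1,1)$ and equal to one on $[-2/3,2/3]$.

**Lemma 3.** *For each integer $D\ge1$ there are functions $\chi(u_1,\dots,u_m)\in[0,1]$ and $P(u)=P(u;u_1,\dots,u_m)$, symmetric in $u_2,\dots,u_m$, such that $P(u_1)=\chi$ and $P(u_l)=0$ for $l\ge2$. They satisfy*

$$
\operatorname{cost}(P)\le C\mathsf N_D,\qquad\int_{[-1,1]^m}(1-\chi)\le C\mathsf e_D,
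$$

*where*

$$
(\mathsf N_D,\mathsf e_D)=
\begin{cases}
(D^{s-1}2^D,\ D^{s-1}2^{-D}),&r=0,\\
(2^{(2r+1)D},\ 2^{-D}),&r\ge1.
\end{cases}
$$

**Proof.** Let $\Theta$ be smooth, even, nonincreasing on $[0,\infty)$, equal to one on $[-2,2]$, and zero outside $(-4,4)$. Then $\vartheta=\Theta-\Theta(2\,\cdot)$ is nonnegative and supported in $\{1\le|z|\le4\}$. Put $z_l=u_1-u_l$. The functions

$$
\vartheta_{\mathbf d}=\prod_{l=2}^m\vartheta(2^{d_l}z_l),\qquad\mathbf d\in\{0,1,\dots\}^{m-1},
$$

sum to one when all $z_l\ne0$. To each $\mathbf d$ attach a set $S$ and an integer $d_*$, and decide whether to retain it, as follows.

- If $r=0$, let $S$ index the $s$ largest pairs $(d_l,l)$ in lexicographic order, and let $d_*=\min_Sd_l$. Retain $\mathbf d$ if $\sum_Sd_l\le D$.
- If $r\ge1$, let $S=\{2,\dots,m\}$ and $d_*=0$. Put $d_{\max}=\max_ld_l$ and $d_{\rm rest}=\sum_ld_l-d_{\max}$. Retain $\mathbf d$ if $d_{\max}+\frac34d_{\rm rest}\le D$.

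Summing over the retained $\mathbf d$, define

$$
\chi=\sum\vartheta_{\mathbf d},\qquad
P(u)=\sum\vartheta_{\mathbf d}\,w\{2^{d_*}(u-u_1)\}\prod_{l\in S}\Big(1+\frac{u-u_1}{z_l}\Big).\tag{A.4}
$$

A term is zero when $\vartheta_{\mathbf d}=0$. Clearly $P(u_1)=\chi$. At $u=u_l$, the product vanishes if $l\in S$. If $l\notin S$, the factor $w$ vanishes, because $|z_l|\ge2^{-d_l}\ge2^{-d_*}$. The function $\chi$ is symmetric in $u_2,\dots,u_m$, and averaging $P$ over their permutations preserves these properties without increasing the cost.

Let $\varrho$ be a fixed smooth function supported in $[-4,4]$. For $d\ge0$, the Fourier coefficients of $\varrho(2^d\cdot)$ on $[-4,4]$ satisfy $\sum_k|c_k|(1+|k|)^j\le C_j2^{jd}$. Expanding each factor in its Fourier series and taking real parts gives

$$
\operatorname{cost}\Big[\varrho_1\{2^{d_*}(u-u_1)\}\prod_{l\ge2}\varrho_l(2^{d_l}z_l)\Big]\le C\,2^{\,sd_*+r\max(d_*,d_{\max})+r\sum_ld_l}.\tag{A.5}
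$$

The maximum appears because the frequency in $u_1$ is a signed sum of the other frequencies. Expanding the product over $S$ in (A.4) gives at most $2^m$ functions of this form, with coefficients at most $2^{\sum_S(d_l-d_*)}$.

If $r\ge1$, each $\mathbf d$ therefore costs at most $C2^{(2r+1)d_{\max}+(r+1)d_{\rm rest}}$. Also $\int\vartheta_{\mathbf d}\le C2^{-d_{\max}-d_{\rm rest}}$. Summing first over $d_{\max}$ and then over $k=d_{\rm rest}$ gives

$$
\operatorname{cost}(P)\le C2^{(2r+1)D}\sum_{k\ge0}(k+1)^m2^{-(2r-1)k/4},\qquad
\int(1-\chi)\le C2^{-D}\sum_{k\ge0}(k+1)^m2^{-k/4}.
$$

Both series converge.

If $r=0$, first fix $S$ and $(d_l)_{l\in S}$. Each remaining $d_l$ then ranges separately over $0,\dots,d_l'$, where $d_l'$ is $d_*$ or $d_*-1$. Its sum telescopes to $\Theta(z_l)-\Theta(2^{d_l'+1}z_l)$. By (A.5), the grouped term costs at most $C2^k$, where $k=\sum_Sd_l$. The corresponding sum of the $\vartheta_{\mathbf d}$ has integral at most $C2^{-k}$. There are at most $C(k+1)^{s-1}$ grouped terms for each $k$. Summing the costs over $k\le D$ and the integrals over $k>D$ completes the proof. $\square$

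## Appendix B. Proofs

For the lower bounds, let $u$ and $v$ be the last and first coordinates of $x$. For small $\delta\ge0$, define $\alpha_\delta$ by $\alpha_\delta^\top x=(1-\delta^2)^{1/2}u+\delta v$, so that $\Delta(\alpha_0,\alpha_\delta)=\delta$. Outcomes take the values $\pm1$, and links have the form

$$
g(u)=u/2+G(u),\qquad\|G\|_{C^s}\le1/10.
$$

Then $|g|\le0.6$ and $g'\ge0.4$, so Assumptions 1 and 3 hold. Uniformly over these links,

$$
g(\alpha_\delta^\top x)=g(u)+\delta v\,g'(u)+O(\delta^2).\tag{B.1}
$$

We use Le Cam's method. Take two priors on the class, one with index $\alpha_0$ and the other with index $\alpha_\delta$. If the resulting laws of the data are at squared Hellinger distance at most $1/4$, their total variation distance is at most $1/2$, and $\mathcal R\ge\delta/4$. Squared Hellinger distance is subadditive over products, does not increase when variables are discarded, and is bounded by the $\chi^2$ divergence.

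In particular, $f_t=1$, $G=0$ and $\delta=cn^{-1/2}$ give $\mathcal R\ge cn^{-1/2}$. This bound also holds under randomization.

### B.1. Proof of Theorem 1

*Upper bounds.* Lemmas 1 and 2(b), with $h=c/m$, give the right side of (3). Lemmas 1 and 2(a), with $h=c(nm)^{-1/(2\gamma+1)}$, give

$$
\mathcal R\le C\{n^{-1/2}+(nm)^{-\gamma/(2\gamma+1)}\}.\tag{B.2}
$$

If $r\ge s-1$, then $\gamma=r+s$, and (B.2) matches the left side of (3).

*Lower bound.* We use priors with correlated signs, in the manner of Robins et al. (2009). Put $M=(nm)^{1/(2r+2s+1)}$. If $M<m$, then $M^{-(r+s)}<n^{-1/2}$ and the bound is already proved. Assume $M\ge m$.

Let $\tilde w\ge0$ be supported in $[-2/3,2/3]$, with $\sum_{k\in\mathbb Z}\tilde w(z-k)=1$. Take it smooth if $r\ge1$, and equal to the indicator of $[-1/2,1/2)$ if $r=0$. For a small constant $c_0$, put

$$
a=c_0M^{-s},\qquad a'=c_0M^{-r},\qquad\delta=2aa'.
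$$

Independently in each group, draw

$$
f(x)=1+a'v\sum_k\zeta_k\tilde w(Mu-k),\qquad G(u)=a\sum_k\xi_kw(Mu-k),
$$

where the $\zeta_k$ are independent fair signs. Under the first prior, the $\xi_k$ are further independent fair signs and the index is $\alpha_0$. Under the second, $\xi_k=-\zeta_k$ and the index is $\alpha_\delta$. Both priors lie in the class for small $c_0$. Since $f-1$ is odd in $v$, the function $f$ is a density, and the law of the covariates apart from the sign of $v$ does not depend on the parameters.

By (B.1), at a cost of $Cn\delta^4$ in squared Hellinger distance, we may replace the mean under the second prior by

$$
g(u)+\delta v\sum_k\{\tilde w(Mu-k)/2+aM\xi_kw'(Mu-k)\}.
$$

To *switch* block $k$ means to set $\xi_k=-\zeta_k$ and add the $k$th term of this sum to the mean. We pass between the two laws by switching first the even blocks and then the odd blocks.

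In either step, condition on the signs $(\zeta_k,\xi_k)$ of the other parity and on all covariate information except the signs of the $v$'s. These variables have the same law before and after the step. The blocks $\{|Mu-k|<1\}$ being switched are disjoint. Hence the remaining data split into independent cells, indexed by group and block.

In a cell with $j$ patients, the signs of the $v_i$ and the outcomes $y_i$ have the following density relative to fair signs:

$$
\mathbb E_{\zeta,\xi}\prod_{i=1}^j(c_i+a'\zeta v_i\tilde w_i)\prod_{i=1}^j\big[1+y_i\{\mu_i+a\xi w_i+\theta v_i(\tilde w_i/2+aM\xi w_i')\}\big].
$$

Here $w_i,w_i',\tilde w_i$ are evaluated at $Mu_i-k$, and $c_i,\mu_i$ collect the terms unaffected by the step. The parameter $\theta$ is $0$ before the switch and $\delta$ after it. The density is at least $C^{-j}$.

Changing $\theta$ changes the density by at most $C^j\delta$. At $\theta=0$, the first product depends only on $\zeta$ and the second only on $\xi$. Changing the coupling of $(\zeta,\xi)$ therefore adds their covariance, which is at most $C^jaa'$ in absolute value.

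For $j=1$ there is cancellation. Since $\tilde ww=\tilde w$ and $\tilde ww'=0$, the total change is exactly

$$
y_1\,aa'\,(c_1-1)\,v_1\tilde w_1.
$$

It vanishes if $r=0$, because the translates of $\tilde w$ are then disjoint. It is at most $\delta/M$ in absolute value if $r\ge1$, because $|c_1-1|\le a'$.

There are at most $CKM$ cells, and each contains $j$ patients with probability at most $(Cm/M)^j/j!$. The squared Hellinger distance for one step is thus at most

$$
CKM\delta^2\Big\{\frac m{M^3}+\sum_{j\ge2}\frac{(Cm/M)^j}{j!}\Big\}\le\frac{Cnm\delta^2}M\le Cc_0^4.
$$

Also $n\delta^4\le Cc_0^8$. The constants do not depend on $c_0$, so a small $c_0$ gives $\mathcal R\ge cM^{-(r+s)}$. This proves (3).

Each side of (3) is $O(n^{-1/2})$ exactly when $n=O(m^{2r+2s})$. This is the stated condition on $K=n/m$. $\square$

### B.2. Proof of Theorem 2

*Upper bounds.* For $r\ge1$, use (B.2). For $r=0$, choose $D$ so that

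$$
2^{3D}\asymp K/(\log K)^{s-1}.\tag{B.3}
$$

Then $N\asymp(\log K)^{s-1}$. Lemma 2(c) bounds both $\bar B$ and $\sigma$ by $C(KN^2)^{-1/3}$, and Lemma 1 applies.

*Lower bounds.* Theorem 1 covers $r\ge s-1$, so assume $r<s-1$. Following the strategy of Aronow and Lopatto (2026), we construct a signed correction to a prior and absorb it into a positive measure.

Fix $\varepsilon\in(0,1/10]$ with $(1+\varepsilon)/(1-\varepsilon)\le\Lambda$. Let

$$
\mathcal F=\{(F,G):\|F-1\|_{C^r}\le\varepsilon,\ \|G\|_{C^s}\le\varepsilon\}.
$$

Each pair defines the link $g=u/2+G$ and the density $F/\bar F$, where $\bar F$ is the uniform mean of $F$. These satisfy Assumptions 1 and 2. For $x\in\mathbb B^m$ and $y\in\{\pm1\}^m$, put

$$
\mathcal L_\delta(F,G)=\prod_{i=1}^mF(x_i)\{1+y_ig(\alpha_\delta^\top x_i)\}.
$$

Let $P_i$ and $\chi_i$ be the functions of Lemma 3 with patient $i$ in the first position. Define

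$$
\mathcal S(F,G)=\prod_lF(x_l)\ \sum_i\chi_i\,y_iv_ig'(u_i)\prod_{l\ne i}\{1+y_lg(u_l)\}.
$$

By (B.1), uniformly on $\mathcal F$,

$$
|\mathcal L_\delta-\mathcal L_0-\delta\mathcal S|\le C\delta\sum_i(1-\chi_i)+C\delta^2.\tag{B.4}
$$

*Step 1: a signed representation.* We claim that for each $(F^\circ,G^\circ)\in\mathcal F$ there is a countably supported signed measure $\nu_{F^\circ,G^\circ}$ on $\mathcal F$, of total variation at most $A=C\mathsf N_D$, such that

$$
\mathcal S(F^\circ,G^\circ)=\int\mathcal L_0\,d\nu_{F^\circ,G^\circ}\qquad\text{for all }x,y.\tag{B.5}
$$

Consider the function

$$
\mathcal K(u,x)=\prod_lF^\circ(x_l)\ \sum_iv_i(g^\circ)'(u_i)P_i(u).
$$

It is symmetric in $x_1,\dots,x_m$. Its cost is at most $C\mathsf N_D$, because $(g^\circ)'$ has bounded $C^r$ norm. The interpolation property gives

$$
\mathcal S(F^\circ,G^\circ)=\sum_iy_i\,\mathcal K(u_i,x)\prod_{l\ne i}\{1+y_lg^\circ(u_l)\}.
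$$

Symmetrize a representation of $\mathcal K$ and apply the polarization identity

$$
\operatorname{Sym}(\phi_1\otimes\dots\otimes\phi_m)=\frac1{2^mm!}\sum_{\varsigma\in\{\pm1\}^m}\varsigma_1\cdots\varsigma_m\Big(\sum_i\varsigma_i\phi_i\Big)^{\otimes m}.
$$

This writes $\mathcal K$ as a combination of terms $H(u)\prod_i\phi(x_i)$ with $\|H\|_{C^s},\|\phi\|_{C^r}\le1$. The absolute coefficients sum to at most $C\mathsf N_D$. Each such term contributes to $\mathcal S(F^\circ,G^\circ)$ the quantity

$$
\frac1{m!}\,\partial_{\tau_0}^m\partial_{\tau_2}\,\mathcal L_0(1+\tau_0\phi,\ \tau_1G^\circ+\tau_2H)\Big|_{(\tau_0,\tau_1,\tau_2)=(0,1,0)}.
$$

The function being differentiated is a polynomial of degree at most $m$ in each $\tau_j$. By Lagrange interpolation, the derivative is a fixed linear combination of its values on a grid of $(m+1)^3$ points in $[0,\varepsilon]\times[0,1/2]\times[0,\varepsilon/2]$. Every grid point gives a pair in $\mathcal F$. This proves (B.5).

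*Step 2: positive priors.* Let $\Pi_0$ be the unit mass at $(1,0)$, and define

$$
\Pi_{k+1}=\int|\nu_{F,G}|\,d\Pi_k(F,G),\qquad\Pi=\sum_{k\ge0}(2A)^{-k}\Pi_k,\qquad\nu=\int\nu_{F,G}\,d\Pi(F,G).
$$

All these measures have countable support, and the mass of $\Pi$ lies in $[1,2]$. Moreover,

$$
|\nu|\le\sum_{k\ge0}(2A)^{-k}\Pi_{k+1}\le2A\,\Pi.
$$

Thus $\Pi+\delta\nu\ge0$ whenever $\delta\le1/(2A)$.

The function $\mathcal S$ sums to zero over $y$. Averaging (B.5) over $x$ and $y$ therefore gives $\int\bar F^m\,d\nu=0$. With $Z_0=\int\bar F^m\,d\Pi$, it follows that

$$
Z_0^{-1}\bar F^m(\Pi+\delta\nu)\qquad\text{and}\qquad Z_0^{-1}\bar F^m\,\Pi
$$

are probability measures. Use the first with index $\alpha_0$ and the second with index $\alpha_\delta$, drawing independently for each group.

*Step 3: the distance between the laws.* Relative to uniform covariates and fair signs, the data from one group have densities

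$$
Z_0^{-1}\int(\mathcal L_0+\delta\mathcal S)\,d\Pi\qquad\text{and}\qquad Z_0^{-1}\int\mathcal L_\delta\,d\Pi.
$$

The second is bounded below by a positive constant. By (B.4) and Lemma 3, their $\chi^2$ divergence is at most $C(\delta^2\mathsf e_D+\delta^4)$.

Take $\delta=c_0/\mathsf N_D$, and choose $D$ so that $K\mathsf e_D\asymp\mathsf N_D^2$. For $r=0$ this is (B.3), and for $r\ge1$ it is $2^{(4r+3)D}\asymp K$. In the two cases,

$$
\delta\asymp\{K(\log K)^{2s-2}\}^{-1/3}\qquad\text{and}\qquad\delta\asymp K^{-(2r+1)/(4r+3)},
$$

respectively. In both, $K\delta^4\to0$, so the squared Hellinger distance for all $K$ groups is at most $Cc_0^2+o(1)$. For small $c_0$ we also have $\delta\le1/(2A)$, and therefore $\mathcal R\ge\delta/4$. Since $n=Km$ with $m$ fixed, the theorem follows. $\square$

### B.3. Proof of Proposition 1

The lower bound was given at the start of Appendix B. For the upper bound it suffices to take $r=0$. Form $Z_t$ from patients 2 and 3 of group $t$. Replace $U(\beta,\pi)$ by the average over $t\ne t'$ of

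$$
\kappa_h\{\beta^\top(X_{t'1}-X_{t1})\}\,\psi_0(X_{t1})\,\psi_1(X_{t'1})\,(Y_{t1}Z_t-Y_{t'1}Z_{t'}).
$$

Because the covariate density is common to all groups, this average has the same mean as the original statistic with weight $\omega_1$. Terms sharing one group have covariance $O(1)$, and terms sharing both have covariance $O(1/h)$. The variance is therefore at most $C\{K^{-1}+(K^2h)^{-1}\}$.

Take $h=K^{-1/2}$. By Lemma 2(a), (A.2) holds with $\rho=K^{-1/2}$, and Step 2 of the proof of Lemma 1 gives the result. $\square$
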